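# A Tight Time–Sample Trade-off for Causal Graph Recovery via Homologous Surrogates, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Homologous surrogates (Li et al., 2025) allow a linear non-Gaussian causal graph with latent variables to be computed from the exact distribution in polynomial time, without pure children. We determine the cost of doing so from $N$ samples. Define the *impurity* of a surrogate as its total latent cross-loading divided by its main loading. We consider models with $n$ variables that satisfy the full-recovery assumption of Li et al., have constant bounds on weights, noise moments and faithfulness margins, and give each latent variable one surrogate of impurity at most 1. If all surrogates have impurity at most 1, polynomial time and polynomially many samples suffice. Now allow impurity up to a fixed $\rho\in(1,2]$, and restrict to *stable* models, for which polynomially many samples still determine the graph. For a constant $C$ and $n^C\le N\le 2^{\sqrt n}$, the optimal running time is then $\exp(\Theta(n/\log N))$, where the lower bound assumes the randomized exponential time hypothesis. The best running time over all sample sizes is $2^{\Theta(\sqrt n)}$. Without stability or any complexity assumption, $N$ samples in the same range leave $\Theta(n/\log N)$ bits about a latent variable's children undetermined in the worst case.

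## 1 Introduction

Many causes of scientific interest cannot be measured, so their relations must be inferred from the observed variables they influence. Methods for this task fall into three groups. The first relies on pure children (Silva et al., 2006; Xie et al., 2020). The second characterizes what the exact distribution identifies under few structural restrictions (Adams et al., 2021; Dai et al., 2026). The third admits specific kinds of impure children while keeping recovery efficient. The homologous surrogates of Li et al. (2025) belong to this group. Such a surrogate may load on the ancestors of the latent variable it measures, and the size of these cross-loadings is unrestricted.

Li et al. recover ancestors first and parents second, in polynomially many steps on the exact distribution. They report weaker performance at small sample sizes and attribute it partly to errors that grow from step to step. This leaves open whether a better algorithm could avoid that growth.

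We show that the answer depends on the size of the cross-loadings. Once they can exceed the main loading by any constant factor, errors can grow geometrically with depth. Later surrogates may contain enough information to correct these errors, but using that information is as hard as solving satisfiability. On the other hand, an error needs about $\log N$ levels to grow from sampling accuracy to constant size. This limits the difficulty of the problem, and the limit is attained.

Our results concern the regular models of Section 2, with impurity at most $\rho$. They are governed by the quantity

$$E=\frac{n\log\rho}{\log N}.$$

- **Lower bound.** For rational $\rho\in(1,2]$ and $n\le N\le 2^{\sqrt n}$, recovering stable models takes time $\exp(\Omega(E))$ under the randomized exponential time hypothesis (rETH). The hard models have in-degree at most four, and their ancestral relations are easy to learn (Thm. 1).
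- **Upper bound.** Above a polynomial sample size, time $N^{O(1)}\exp(O(E))$ suffices for all stable models. For $\rho=1$, stability is automatic and recovery is polynomial (Thm. 2).
- **Ambiguity.** Without stability, and for $\rho\in(1,2]$, large $E$ and $N$ above a polynomial in $n$, the shortest reliable list of candidate child sets has length $\exp(\Theta(E))$. This result is unconditional (Thm. 3).

Related work is discussed in App. A, and all proofs are in App. B.

## 2 Preliminary

We use the model of Li et al. (2025). The variables $\mathbf V=\mathbf L\cup\mathbf O$, latent and observed, satisfy $\mathbf V=A\mathbf V+\epsilon$. The graph is acyclic, and no observed variable is a parent of a latent one. The noises are independent and centered, and latent noises have unit variance. Superscripts index columns (causes) and subscripts index rows (effects), so $a^i_O$ is the weight of $L_i\to O$. Put

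$$M=(I-A)^{-1},\qquad B=A^{\mathbf L}_{\mathbf O}M^{\mathbf L}_{\mathbf L}=(I-A^{\mathbf O}_{\mathbf O})M^{\mathbf L}_{\mathbf O}.$$

Thus $B$ contains the total effects of latent variables after edges between observed variables are removed. Recovery is always up to the labels of the latent variables.

**Definition 1** (Li et al., 2025). An observed child $O$ of $L_j$ is a *generalized homologous surrogate* of $L_j$ if all its other latent parents are ancestors of $L_j$. It is a *homologous surrogate* if, in addition, it has no children, its latent ancestors are exactly $\mathrm{An}(L_j)\cup\{L_j\}$, and none of its observed ancestors descends from $L_j$.

We say *surrogate* for generalized homologous surrogate, and call the set $S_j$ of surrogates of $L_j$ its *cluster*. Clusters are disjoint by acyclicity.

**Assumption 1** (Asmp. 2 of Li et al.). Each latent variable has a homologous surrogate and at least two children. Whenever $L_i\in\mathrm{An}(L_j)$, at least two members of $S_j$ are not children of $L_i$.

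**Definition 2** (Impurity). For $O\in S_j$ and $k\ne j$, let $t^k_O=a^k_O/a^j_O$. The *impurity* of $O$ is $\sum_{k\neq j}|t^k_O|$.

**Example.** A pure child has impurity 0. The surrogate $O=L_2+1.1L_1+\epsilon_O$ of $L_2$ has impurity 1.1.

**Definition 3** (Regular models). Fix a constant $\gamma\in(0,1/20]$. For $\rho\ge1$, the class $\mathcal C(n,\rho)$ contains the models with at most $n$ variables that satisfy Asmp. 1, have all impurities at most $\rho$, and meet the following conditions.

- **(R1)** Every entry of $A$, $M$ and $B$ that the graph does not force to vanish has modulus in $[\gamma,1/\gamma]$.
- **(R2)** If $L_i\in\mathrm{An}(L_j)$ and at least one of two distinct $O,O'\in S_j$ is a child of $L_i$, then $|t^i_O-t^i_{O'}|\ge\gamma$.
- **(R3)** Each noise has fifth cumulant of modulus at least $\gamma$ and tenth moment at most $\gamma^{-10}$.
- **(R4)** Each latent variable has a surrogate of impurity at most 1.

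**Intuition.** (R1) excludes weak effects. (R2) gives a constant margin to the ratio comparison in Thm. 4 of Li et al. (R3) and (R4) make $B$ easy to estimate. The remaining difficulty lies in passing from ancestors to parents.

**§ Candidate weights.** Fix a latent *source* $L_i$, and let $D$ index its latent descendants. For $\alpha\in\mathbb R^D$, define

$$e(\alpha)=B^i-B^D\alpha,\qquad r_O(\alpha)=e_O(\alpha)/B^j_O\quad(O\in S_j,\ j\in D).$$

We have $B(I-A^{\mathbf L}_{\mathbf L})=A^{\mathbf L}_{\mathbf O}$. Hence the true weights $\alpha^*=A^i_D$ satisfy $e(\alpha^*)=A^i_{\mathbf O}$, and replacing the outgoing weights of $L_i$ by $(\alpha,e(\alpha))$ leaves $B$ unchanged.

Let $x=M^D_D(\alpha-\alpha^*)$ be the resulting change in total effects. Since $B^D=A^D_{\mathbf O}M^D_D$, and $B^j_O=a^j_O$ for $O\in S_j$,

$$\alpha-\alpha^*=(I-A^D_D)x,\qquad e(\alpha)-e(\alpha^*)=-A^D_{\mathbf O}x, \tag{1}$$

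$$r_O(\alpha)=t^i_O-\ell_O(x),\qquad\text{where }\ \ell_O(x)=x_j+\sum_{k\in D\setminus\{j\}}t^k_Ox_k. \tag{2}$$

**Definition 4** (Stability). A vector $\alpha\in[-1/\gamma,1/\gamma]^D$ is a *$\tau$-solution* if every $S_j$ with $j\in D$ has two members with $|r_O(\alpha)|\le\tau$. A model is *$\tau$-stable* if, for every source and every $\tau$-solution, $(\alpha,e(\alpha))$ is within $\gamma/4$ of $(\alpha^*,e(\alpha^*))$ in the sup norm.

**Remark.** Stability is identifiability with a margin. Given a $\tau$-solution, setting the two small entries of $e(\alpha)$ in each cluster to zero changes $B$ by at most $\tau/\gamma^2$ per entry. For small $\tau$, an unstable model therefore has a rival with the zeros that Asmp. 1 asks of the source, visibly different weights, and almost the same $B$. The rival need not be regular.

**§ Conventions.** Algorithms are randomized, know $n,\rho,\gamma$, and pay for each digit of the sample that they read. To *recover* a model is to output its graph with probability at least $2/3$. The rETH states that for some $c'>0$, no randomized algorithm solves 3-SAT on $\nu$ variables in time $O(2^{c'\nu})$.

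## 3 Lower Bound

**§ High-level Overview.** We encode a circuit in a model whose graph reveals a satisfying assignment. Each bit of the assignment changes $B$ by an exponentially small amount. Chains of impure surrogates amplify these changes to constant size, and further clusters check the gates. Samples from the model can be imitated without knowing the assignment, so a fast learner would solve satisfiability.

**§ Encoding a Circuit.** A *triple* on variables $z_1,\dots,z_s$ consists of three forms $f_a=p_a+q_az_{v_a}$, $a=1,2,3$. It is *satisfied* when two of its values coincide. We use the following triples.

| Purpose | Triples |
|---|---|
| $z_v\in\{0,1\}$ | $(0,\ z_v,\ 1-z_v)$ and $(0,\ z_v,\ 2z_v-2)$ |
| $z_w=\mathrm{NAND}(z_u,z_v)$ | $(z_w,\ 1-z_v,\ 2z_u)$ and $(z_w,\ 1,\ 2-2z_u)$ |
| output $z_w=1$ | $(z_w,\ 1,\ 2)$ |

The two *Boolean triples* in the first row force $z_v\in\{0,1,\frac12\}\cap\{0,1,2\}$. The other rows are checked by substitution.

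A *system* $\Phi$ contains the Boolean triples of all $s$ variables and at most $2s+1$ further triples from the table. A NAND circuit with $s$ wires gives a system whose solutions correspond bijectively to its satisfying inputs. At Boolean points, the values of a triple are integers in $[-2,2]$ that differ by at most 2.

**§ Building the Model.** Fix $\rho\in(1,2]$, an odd depth $d$, a system $\Phi$ and a solution $z$. The model $\mathcal M(\Phi,z)$ has the following latent variables:

- a root $R$;
- two *chain nodes* $P_{v,j},Q_{v,j}$ for each variable $v$ and level $1\le j\le d$;
- a node $G_f$ for each triple $f$.

Each latent $X$ has three observed children $X^1,X^2,X^3$, with weight 1. To each nonconstant form $f_a$ we assign a terminal node $Y_{f,a}\in\{P_{v_a,d},Q_{v_a,d}\}$, using different nodes within one triple.

Let $\mu_f$ be the repeated value of $f(z)$. Let $h_j=1$ for odd $j$ and $h_j=2$ for even $j$, and put

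$$\xi_{v,j}=\tfrac14z_v(-\rho)^{j-d},\qquad y_{v,j}=h_j+\xi_{v,j},\qquad y_{v,0}=0.$$

The remaining edges are listed below. Here $X\in\{P_{v,j},Q_{v,j}\}$, and weight zero means no edge.

| Edge | Weight |
|---|---|
| $P_{v,j-1}\to X$ and $Q_{v,j-1}\to X$ (for $j\ge2$) | $1/2$ |
| $P_{v,j-1}\to X^1$ and $Q_{v,j-1}\to X^2$ (for $j\ge 2$) | $\rho$ |
| $Y_{f,a}\to G_f$ | $1$ |
| $Y_{f,a}\to G_f^a$ | $-q_a/4$ |
| $R\to X$ | $y_{v,j}-y_{v,j-1}$ |
| $R\to X^3$ | $1/2-\xi_{v,j}$ |
| $R\to G_f$ | $5+\mu_f/16-\sum_{a:q_a\ne0}y_{v_a,d}$ |
| $R\to G_f^a$ | $(f_a(z)-\mu_f)/16$ |

Every noise is distributed as $(g+g')/\sqrt2$, where $g$ is standard normal and $g'$ is an independent centered standard exponential.

**Intuition.** We have $\xi_{v,j}+\rho\xi_{v,j-1}=0$, so the growing sequence $\xi_{v,j}$ is invisible in $X^1$ and $X^2$ after the first level. The edge from the root absorbs it in $X^3$. At the end of the chains, Asmp. 1 requires two of the three edges $R\to G_f^a$ to be absent. This is the requirement that $f$ be satisfied.

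**Lemma 1.** *The model $\mathcal M(\Phi,z)$ belongs to $\mathcal C(32sd,\rho)$. Its in-degrees are at most four, and the observed children of $R$ determine $z$.*

**Lemma 2.** *There is a matrix $B^\circ$, computable from $\Phi,d,\rho$ alone, with the following property. For every solution $z$, the total variation distance between $N$ samples of $\mathcal M(\Phi,z)$ and $N$ samples of $B^\circ\epsilon_{\mathbf L}+\epsilon_{\mathbf O}$ is at most $\rho^{1-d}\sqrt{Ns/8}$.*

**Lemma 3.** *There is $\tau_0=\tau_0(\rho,\gamma)>0$ such that $\mathcal M(\Phi,z)$ is $\tau_0$-stable whenever $z$ is the only solution of $\Phi$.*

**Theorem 1.** *Let $\rho\in(1,2]$ be rational and $0<\tau\le\tau_0$.*

*(a) Assume rETH. There is an absolute constant $c>0$ with the following property. Let $N(n)$ be nondecreasing and polynomial-time computable, with $n\le N(n)\le2^{\sqrt n}$ for large $n$. No algorithm recovers all $\tau$-stable models in $\mathcal C(n,\rho)$ from $N(n)$ samples in time $O(\exp(cE))$.*

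*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers all these models.*

**Remark.** The theorem also holds, with $\tau_0$ halved, for algorithms that are required to succeed only on generic weights (App. B.1). For generic weights, the algorithm of Li et al. recovers the hard models from the exact distribution in polynomially many steps. The hardness thus comes from sampling error.

## 4 Upper Bound

**§ High-level Overview.** We first estimate $B$. For each source, we then visit the clusters in causal order and look for two surrogates that are not its children. When the data seen so far cannot certify such a pair, we guess one. Each correct guess multiplies a determinant by $N^{\Omega(1)}$, while the total available growth is essentially $\rho^{2n}$. Hence $O(E)$ guesses suffice.

**§ Estimating the Effects.**

**Lemma 4.** *There is $C_1=C_1(\gamma)$ such that the following holds for every $\rho\ge1$, $\delta\in(0,1)$ and model in $\mathcal C(n,\rho)$. From $(n/\delta)^{C_1}$ samples, in time $\mathrm{poly}(n/\delta)$ and with probability at least $0.9$, one can find the latent variables, all ancestral relations, all clusters and all edges between observed variables. One also obtains $\hat B$ within $\delta$ of $B$ entrywise, up to the signs of the latent variables.*

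Our conditions are invariant under these signs, so we take them to be correct. Set $\eta=N^{-1/(3C_1)}$ and apply Lem. 4 with $\delta=\eta^2$. Define $\hat e$ and $\hat r$ from $\hat B$. We assume $\eta\le(\gamma/n)^{10}$, which holds once $N$ exceeds a fixed power of $n$. By (R1), throughout the box $[-1/\gamma,1/\gamma]^D$,

$$|\hat e_O-e_O|,\ |\hat r_O-r_O|\ \le\ 4n\delta/\gamma^4\ \le\ \eta. \tag{3}$$

**§ Searching for the Missing Edges.** For a set $Z$ of surrogates, define the polytope

$$\Pi(Z)=\{\alpha\in[-1/\gamma,1/\gamma]^D:\ |\hat r_O(\alpha)|\le\eta\ \text{ for all }O\in Z\}.$$

A pair $\{O,O'\}$ is *certified* by $Z$ if $|\hat r_O-\hat r_{O'}|\le\gamma/2$ throughout $\Pi(Z)$. Two linear programs decide this. Put $b=\lceil2\gamma^{-3}\rceil+3$ and $K=\lfloor2n\log\rho/\log(1/\eta)\rfloor$.

> **Algorithm 1: Finding the children of $L_i$.**
> 1. Number $D$ as $1,\dots,m$ in causal order, and start with $Z=\emptyset$.
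> 2. For $j=1,\dots,m$: if some pair in $S_j$ is certified by $Z$, add one such pair to $Z$. Otherwise *guess*, by branching over all pairs among the first $\min(b,|S_j|)$ members of $S_j$ and adding that pair to $Z$.
> 3. Abandon a branch if $\Pi(Z)$ becomes empty or if it needs more than $K$ guesses.
> 4. At any completed branch, choose $\alpha\in\Pi(Z)$. Output the coordinates of $(\alpha,\hat e(\alpha))$ whose modulus exceeds $\gamma/2$.

**§ Bounding the Number of Guesses.**

**Lemma 5.** *Let $U=I+T$ be an $m\times m$ matrix, where $T$ is strictly lower triangular and its rows have $\ell_1$-norm at most $\rho\ge1$. Every minor of $U^{-1}$ has modulus at most $\rho^m$.*

**Lemma 6.** *If the estimation in Lem. 4 succeeds, then Alg. 1 completes a branch on which $Z$ contains no child of $L_i$.*

**§ Summary.**

**Theorem 2.** *There is $C=C(\gamma)$ such that the following hold, with implied constants depending only on $\gamma$.*

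*(a) Let $\rho\ge1$, $\tau\in(0,1]$ and $N\ge(n/\tau)^C$. Every $\tau$-stable model in $\mathcal C(n,\rho)$ is recovered from $N$ samples in time $N^{O(1)}\exp(O(E))$.*

*(b) Every model in $\mathcal C(n,1)$ is $\gamma^2/(4n^2)$-stable. Hence this whole class is recovered in polynomial time from polynomially many samples.*

**Corollary 1.** *Assume rETH, and fix a rational $\rho\in(1,2]$ and a constant $\tau\in(0,\tau_0]$. For $N(n)$ as in Thm. 1 with $N\ge(n/\tau)^C$, the optimal time to recover the $\tau$-stable models in $\mathcal C(n,\rho)$ is $\exp(\Theta(n/\log N))$. It is $2^{\Theta(n/\log n)}$ for polynomial $N$, and $2^{\Theta(\sqrt n)}$ when the algorithm may draw as many samples as it likes.*

The same exponent describes what can be learned without stability. Name each latent variable by its cluster. A *list estimator* outputs candidate child sets for each latent variable. It must include all the true child sets with probability at least $2/3$, for every model in $\mathcal C(n,\rho)$. Its running time is unrestricted.

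**Theorem 3.** *Let $\rho\in(1,2]$, $N\ge n^C$ and $E\ge512$. The least achievable maximum length of the lists is $\exp(\Theta(E))$, with constants depending only on $\gamma$. In particular, for fixed $\rho$, recovering all of $\mathcal C(n,\rho)$ requires $\rho^{\Omega(n)}$ samples.*

## 5 Conclusion

For regular models, the guarantee of Li et al. extends to polynomial time and sample size when cross-loadings do not exceed main loadings. Under rETH, it fails for every larger impurity bound, even on stable models. On those models, more data reduce the running time according to the law $\log(\text{time})\cdot\log(\text{samples})=\Theta(n)$, until reading the data becomes the main cost.

**Limitations.** The lower bounds are worst-case and make no claim about randomly drawn weights. Their models contain one latent variable with many children. Our estimate of $B$ uses (R3) and (R4), and we have not optimized the polynomial exponents.

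## A Related Works

The closest work is Li et al. (2025). The surrogate definitions, the identification of clusters from supports, and the search for two equal ratios come from that paper. The last idea is akin to the plurality rule for invalid instruments (Guo et al., 2018). Adams et al. (2021), Cai et al. (2025) and Dai et al. (2026) establish identifiability in other latent-variable classes. Oh et al. (2026) prove information-theoretic sample bounds for cyclic non-Gaussian models. Chickering et al. (2004) prove that learning Bayesian networks is hard even with exact oracles, whereas our problem is easy with exact input. Squires and Uhler (2022) call for an understanding of statistical–computational trade-offs in structure learning. We know of no earlier matching time–sample bounds for latent causal graphs.

Hiding a satisfying assignment in a signal too faint to sample is an idea used by Kane et al. (2022) in reinforcement learning. Blanc et al. (2025) derive sharp trade-offs from NP-hardness for concept classes built for that purpose. Here the trade-off arises within an existing identifiability class, with constant weights and margins, and is matched by an algorithm for all its regular stable models. The proof of Lem. 6 adapts the determinant potential used for linear bandits and eluder dimension (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Lem. 4 applies the tensor approach to overcomplete independent component analysis (Goyal et al., 2014; Bhaskara et al., 2014).

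## B Proof

### B.1 Proof of Theoretical Results in Sec. 3

**Proof of Lemma 1.** There are at most $4(2sd+4s+2)\le32sd$ variables. The in-degree bound is read from the table.

Every other parent of $X^a$ is a parent of $X$, and observed variables have no children. So the cluster of each latent $X$ is $\{X^1,X^2,X^3\}$, and all three are homologous surrogates. Each ancestor of $X$ is a parent of at most one of them. For the ancestor $R$ of $G_f$, this holds because $z$ satisfies $f$. Asmp. 1 follows.

Since $|\xi_{v,j}|\le1/4$, all edge weights have modulus in $[1/16,6]$. This gives (R2). In a chain cluster, $X^1$ and $X^2$ have impurity at most $\rho$, and $X^3$ has impurity at most $3/4$. All other impurities are at most $5/8$. This gives (R4).

By induction on $j$, the total effect of $R$ on either level-$j$ node is $y_{v,j}$. Its total effect on $G_f$ is therefore $5+\mu_f/16$. Using $y_{v,d}=1+z_v/4$, we find that the column of $B$ belonging to $R$ has entries

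$$\begin{aligned}
&1&&\text{at }R^1,R^2,R^3,\\
&1+\tfrac14z_v\rho^{1-d}&&\text{at }X^1,X^2\text{ on level }1,\\
&h_j+\rho h_{j-1}&&\text{at }X^1,X^2\text{ on level }j\ge2,\\
&h_j+\tfrac12&&\text{at }X^3\text{ on level }j,\\
&5-q_a/4+p_a/16&&\text{at }G^a_f.
\end{aligned}\tag{4}$$

A chain node has total effect $1/2$ on each later node of its chain. Its effect on an observed descendant in that chain lies in $[1/2,5/2]$. The effect of $Y_{f,a}$ on $G_f$ or on a surrogate of $G_f$ lies in $[1/2,3/2]$. For an earlier chain node, the effect is half the sum of one or two such numbers. This proves (R1). The noise has fifth cumulant $3\sqrt2$ and $L^{10}$-norm below 6, which proves (R3).

Finally, for $f=(0,z_v,1-z_v)$, the edge $R\to G_f^2$ is present exactly when $z_v=1$. ∎

**Proof of Lemma 2.** Only edges leaving $R$ depend on $z$. By (4), the only entries of $B$ that depend on $z$ are the $4s$ entries in the second line. Define $B^\circ$ by replacing them with 1. Then $\|B-B^\circ\|_F^2\le s\rho^{2-2d}/4$.

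Condition on $\epsilon_{\mathbf L}$ and on the exponential parts of $\epsilon_{\mathbf O}$. Both laws become Gaussian with covariance $I/2$, and their Kullback–Leibler divergence is $\|(B-B^\circ)\epsilon_{\mathbf L}\|_2^2$. By convexity, the unconditional divergence per sample is at most $\|B-B^\circ\|_F^2$. Pinsker's inequality gives the claim. ∎

**Proof of Lemma 3.** Fix a source and a $\tau$-solution. Extend $x$ by zero outside $D$. In each cluster indexed by $D$, select two surrogates with $|r_O|\le\tau$. At most one surrogate per cluster is a child of the source, so at least one selected surrogate is not. We show that $\|x\|_\infty=O(\tau)$ for small $\tau$, with constants depending only on $\rho$.

*Chains.* The set $D$ meets a chain in all levels from some $j_0$ onward, or not at all. Write $P_j,Q_j$ for the nodes of a chain that it meets. On level $j_0$ we have $\ell_{X^a}(x)=x_X$ for all $a$. A selected non-child then gives $|x_X|\le\tau$.

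On a level $j>j_0$, Eq. (2) gives

$$r_{X^1}=-x_X-\rho x_{P_{j-1}},\qquad r_{X^2}=-x_X-\rho x_{Q_{j-1}},\qquad r_{X^3}=t-x_X,$$

with the same $t$ for $X=P_j$ and $X=Q_j$. The selected pairs of these two nodes share an index. Hence $|x_{P_j}-x_{Q_j}|\le2\tau$, and this also holds on level $j_0$.

Each pair contains index 1 or 2, so $|x_{P_j}+\rho x_{P_{j-1}}|\le\tau+2\rho\tau\le5\tau$ for $j>j_0$. Iterating backward from level $d$ yields

$$|x_{P_j}|\le|x_{P_d}|+5\tau/(\rho-1)\qquad(j_0\le j\le d). \tag{5}$$

*Terminal nodes.* Let $\zeta_v=4x_{P_{v,d}}$. For $G_f$ in $D$, Eq. (2) gives

$$r_{G_f^a}=t^i_{G_f^a}-x_{G_f}+q_a\zeta_{v_a}/16+O(\tau). \tag{6}$$

If the source is $R$, the right side equals $(f_a(z+\zeta)-\mu_f)/16-x_{G_f}+O(\tau)$. So every triple has two values within $O(\tau)$ of each other at $z+\zeta$. The Boolean triples force $z+\zeta$ to lie within $O(\tau)$ of a Boolean point $z'$. All values at $z'$ are integers, so $z'$ solves $\Phi$ when $\tau$ is small. Uniqueness gives $z'=z$, and hence $\|\zeta\|_\infty=O(\tau)$.

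If the source is a nonterminal node of chain $v$, apply (6) to $f=(0,z_v,1-z_v)$. All three terms $t^i_{G_f^a}$ vanish, and the slopes $0,1,-1$ are distinct. Hence $\zeta_v=O(\tau)$. The other chains lie outside $D$. For all remaining sources, $D$ contains no chain node.

*Conclusion.* By (5), $x_X=O(\tau)$ for all chain nodes. Applying (6) to a selected non-child gives $x_{G_f}=O(\tau)$. Each row of $A$, restricted to the columns in $D$, has $\ell_1$-norm at most 3. By (1), the weights therefore change by at most $4\|x\|_\infty$. Choose $\tau_0\le1$ small enough that this is at most $\gamma/8$. ∎

**Choice of depth.** Given $N\ge n\ge2$, let $d$ be the least odd integer with $\rho^{d-1}\ge10N$. Then $d\le8\log N/\log\rho$. By Lems. 1 and 2, whenever $s\le E/256$:

$$\mathcal M(\Phi,z)\in\mathcal C(n,\rho),\ \text{ and the distance in Lem. 2 is below }0.04. \tag{7}$$

**Fact 1.** *Under rETH there is $c_0>0$ such that no algorithm running in time $O(2^{c_0s})$ finds, with probability at least $1/2$, the satisfying input of every uniquely satisfiable NAND circuit with $s$ wires.*

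Indeed, Calabro et al. (2008) show that rETH fails if 3-CNFs on $\nu$ variables with at most one solution can be decided in randomized time $O(2^{\varepsilon\nu})$ for every $\varepsilon>0$. The sparsification lemma (Impagliazzo et al., 2001) writes such a formula as a disjunction of at most $2^{\varepsilon\nu}$ 3-CNFs on the same variables, each with $O_\varepsilon(\nu)$ clauses. Each of these has at most one solution and a NAND circuit with $O_\varepsilon(\nu)$ wires.

**Proof of Theorem 1.** (a) Suppose such a learner exists. Take a uniquely satisfiable circuit with a large number $s$ of wires, and let $n$ be least with $E(n)\ge256s$. Since $N(n)\le2^{\sqrt n}$, we have $n=O(s^2)$. Since $N$ is nondecreasing, $E(n)\le2E(n-1)<512s$.

Build $\Phi$ and $B^\circ$, and run the learner on samples of $B^\circ\epsilon_{\mathbf L}+\epsilon_{\mathbf O}$ for its allotted time $T=O(e^{512cs})$. We generate only the digits that it reads. The coordinates have bounded densities, so standard finite-precision sampling does this with total variation error $0.01$ in time $\mathrm{poly}(n)T^{O(1)}$.

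By Lem. 3, $\mathcal M(\Phi,z)$ is $\tau$-stable. By (7), the learner outputs its graph with probability at least $2/3-0.05>1/2$. We then read off $z$ using Lem. 1. For a small absolute constant $c$, this contradicts Fact 1.

(b) A polynomial-time learner reads polynomially many samples. The same reduction then solves uniquely satisfiable circuits in randomized polynomial time. This implies $\mathrm{NP}=\mathrm{RP}$ (Valiant and Vazirani, 1986). ∎

**Generic weights.** Perturb the nonzero weights of $\mathcal M(\Phi,z)$ slightly, keeping all impurities below $\rho$. Conditions (R1), (R2) and (R4) have slack, and so does the distance bound in (7). The functions $r_O$ and $e$ vary uniformly continuously on the box. So every $\tau_0/2$-solution of a sufficiently close model is a $\tau_0$-solution of the original, and the bound $\gamma/8$ above makes the close model $\tau_0/2$-stable. Such models fill a nonempty open set of weights, which no null set covers. The reduction uses only $B^\circ$, so it is unchanged.

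### B.2 Proof of Theoretical Results in Sec. 4

**Fact 2** (Bhaskara et al., 2014, Thm. 2.3). *Let $\mathcal T=\sum_{r=1}^ku_r\otimes v_r\otimes w_r$ have dimensions at most $p$. Suppose that the matrices $[u_r]$ and $[v_r]$ have least singular values at least $1/\kappa$, that all the vectors have norms in $[1/\kappa,\kappa]$, and that the lines spanned by the $w_r$ have pairwise angles at least $1/\kappa$. Given $k$, and $\mathcal T$ to entrywise accuracy $\varepsilon/\mathrm{poly}(p,\kappa)$, one can find all rank-one terms within $\varepsilon$, with probability at least $0.95$, in time $\mathrm{poly}(p,\kappa,1/\varepsilon)$.*

**Proof of Lemma 4.** Let $c_V=M^V_{\mathbf O}$. By (R1), its support consists of the observed members of $\mathrm{De}(V)\cup\{V\}$.

*Supports.* We claim that if $V$ is an ancestor of $V'$, then $\mathrm{supp}\,c_V\supsetneq\mathrm{supp}\,c_{V'}$. If $V$ is observed, $V$ itself witnesses strictness. If $V$ is latent, a homologous surrogate $O$ of $V$ is a witness, unless $V'=O$. In that case $\mathrm{supp}\,c_{V'}=\{O\}$, whereas $V$ has at least two observed descendants.

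Conversely, suppose $i\ne j$ and $\mathrm{supp}\,c_{L_i}\supseteq\mathrm{supp}\,c_{L_j}$. Then $L_i$ is an ancestor of a homologous surrogate of $L_j$, and hence of $L_j$.

It follows that all supports are distinct. For each observed $O$, the column $c_O$ has the smallest support containing $O$. The other columns are latent, and inclusion of supports gives the ancestral relations. By (R1), the columns have pairwise angles at least $\gamma^2/\sqrt n$.

*Conditioning.* For $w\in\mathbb R^{\mathbf V}$, let $\Sigma_w=\sum_Vw_Vc_Vc_V^\top$. Then

$$(I-A^{\mathbf O}_{\mathbf O})\Sigma_w(I-A^{\mathbf O}_{\mathbf O})^\top=B\,\mathrm{diag}(w_{\mathbf L})B^\top+\mathrm{diag}(w_{\mathbf O}). \tag{8}$$

Use (R4) to choose a set $F$ containing one surrogate of impurity at most 1 from each cluster. In causal order, $B_F=\Lambda(I+T)M^{\mathbf L}_{\mathbf L}$. Here $\Lambda$ is the diagonal matrix of main loadings, and $T$ is strictly lower triangular with row $\ell_1$-norms at most 1. So $(I+T)^{-1}$ has row $\ell_1$-norms at most $n$, and $\|B_F^{-1}\|\le\mathrm{poly}(n)$.

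The $(F,\mathbf O\setminus F)$ block of (8) now shows that $|w_{L_j}B^j_O|\le\mathrm{poly}(n)\|\Sigma_w\|$ for all $O\notin F$. Every column of $B$ has an entry of modulus at least $\gamma$ outside $F$:

- If $L_j$ has a latent child, the cluster of that child has a member outside $F$, by Asmp. 1.
- Otherwise $L_j$ has two observed children. Neither belongs to another cluster, so one lies outside $F$.

This bounds $w_{\mathbf L}$, and the diagonal of (8) then bounds $w_{\mathbf O}$. Hence $[c_V^{\otimes2}]$ has least singular value at least $1/\mathrm{poly}(n)$. So does $[c_V^{\otimes3}]$, as one sees by summing over slices.

*Estimation.* The fifth cumulant tensor of $\mathbf O$ is $\sum_V\kappa_5(\epsilon_V)\,c_V^{\otimes2}\otimes c_V^{\otimes2}\otimes c_V$. By (R3) and Chebyshev's inequality, $\mathrm{poly}(n/\delta)$ samples estimate this tensor and the covariance to any prescribed accuracy $1/\mathrm{poly}(n/\delta)$, with probability at least $0.99$.

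Thresholding the singular values of the two-versus-three flattening gives $|\mathbf V|$. Fact 2 gives the directions of the columns. Thresholding gives their supports, and hence their labels.

Observed columns are scaled so that $M^O_O=1$. Latent columns are scaled, up to sign, using their unit noise variances and the well-conditioned linear system $\mathrm{Cov}(\mathbf O)=\sum_V\mathrm{Var}(\epsilon_V)c_Vc_V^\top$. We then compute $A^{\mathbf O}_{\mathbf O}=I-(M^{\mathbf O}_{\mathbf O})^{-1}$ and $B$. By (R1), these steps lose only polynomial factors in accuracy, and thresholding gives the supports of both matrices. Finally, $O\in S_j$ exactly when row $O$ of $B$ has support $\mathrm{An}(L_j)\cup\{L_j\}$. ∎

**Proof of Lemma 5.** Since $\det U=1$, Jacobi's identity makes each minor of $U^{-1}$ equal, up to sign, to a minor of $U$. A minor of $U$ is affine in each row of $T$. Its modulus is therefore maximized when each row of $T$ is an extreme point of its $\ell_1$-ball, and so has at most one nonzero entry, equal to $\pm\rho$.

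In that case, the bipartite graph of nonzero entries of $U$ is a forest. Indeed, contracting the diagonal edges leaves a graph in which each index has at most one smaller neighbor. A subgraph of a forest has at most one perfect matching. So each minor has at most one nonzero term, and that term has modulus at most $\rho^m$. ∎

**Proof of Lemma 6.** By (R1), no impurity exceeds $n/\gamma^2$, so we may assume $\rho\le n/\gamma^2$. Call $Z$ *true* if it contains no child of $L_i$. For true $Z$, Eqs. (2) and (3) give $\alpha^*\in\Pi(Z)$.

A pair certified by a true $Z$ has $|t^i_O-t^i_{O'}|\le\gamma/2+2\eta<\gamma$. By (R2), it consists of non-children. Also, the ratios $t^i_O$ of the children of $L_i$ in a cluster are $\gamma$-separated and lie in $[-\gamma^{-2},\gamma^{-2}]$. There are thus at most $b-2$ such children, and every guess offers a pair of non-children.

Ignoring the budget $K$, we obtain a complete true branch. Let its pairs be $\{O_j,O'_j\}$, and let its guesses occur at $j_1<\dots<j_k$. We show that $k\le K$.

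Let $U$ have rows $\ell_{O_1},\dots,\ell_{O_m}$. It satisfies the hypotheses of Lem. 5. Define the row vectors

$$w_p=(\ell_{O_{j_p}}-\ell_{O'_{j_p}})U^{-1}\qquad(p=1,\dots,k),$$

and let $W$ be the matrix with these rows. The difference in parentheses has $\ell_1$-norm at most $2\rho$ and is supported on coordinates below $j_p$. Since $U^{-1}$ is lower triangular, $w_p$ is also supported there.

*Lower bound on the determinant.* At guess $p$, the chosen pair is not certified by the current $Z$. So some $\alpha\in\Pi(Z)$ has $|\hat r_{O_{j_p}}(\alpha)-\hat r_{O'_{j_p}}(\alpha)|>\gamma/2$. Let $x$ correspond to this $\alpha$, and let $u$ be $Ux$ with the coordinates from $j_p$ onward set to zero. By (2) and (3),

$$\|u\|_\infty\le2\eta,\qquad|w_{p'}u|\le4\eta\ \ (p'<p),\qquad|w_pu|\ge\gamma/4.$$

The vector $(u,-w_1u,\dots,-w_{p-1}u,0,\dots,0)\in\mathbb R^{m+k}$ has norm at most $5\eta\sqrt n$. It is orthogonal to the first $p-1$ rows of $[\,W\mid I\,]$, and its inner product with row $p$ is $w_pu$. So row $p$ is at distance at least $\gamma/(20\eta\sqrt n)$ from the span of the earlier rows. Therefore

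$$\det(I+WW^\top)\ge\left(\frac{\gamma}{20\eta\sqrt n}\right)^{2k}.$$

*Upper bound on the determinant.* By Cauchy–Binet, this determinant is the sum of the squares of the $\binom{m+k}{k}\le(2n)^k$ maximal minors of $[\,W\mid I\,]$. Up to sign, each is a minor of $W$ of order at most $k$. By multilinearity in the rows and Lem. 5, each has modulus at most $(2\rho)^k\rho^m$.

Comparing the two bounds gives

$$\left(\frac{\gamma}{57\rho n\eta}\right)^k\le\rho^m.$$

Since $\eta\le(\gamma/n)^{10}$ and $\rho\le n/\gamma^2$, the base is at least $\eta^{-1/2}$. Hence $k\le K$. ∎

**Proof of Theorem 2.** (a) Choose $C$ so that $N\ge(n/\tau)^C$ implies $\eta\le\min\{\tau/2,(\gamma/n)^{10}\}$. By Lem. 6, some branch is completed. At any completed branch, every $\alpha\in\Pi(Z)$ is a $2\eta$-solution by (3). Stability places $(\alpha,\hat e(\alpha))$ within $\gamma/4+\eta<\gamma/2$ of the true weights. By (R1), thresholding gives exactly the children of $L_i$.

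Lem. 4 supplies the edges between observed variables. Each search tree has at most $(n+1)b^{2K}$ nodes, each costing polynomial time, and $K=O(E)$.

(b) Let $\tau=\gamma^2/(4n^2)$, and take a $\tau$-solution. We show by induction that $|x_j|\le j\tau$. Let $O,O'\in S_j$ have residuals at most $\tau$ in modulus. By (2) and the bound $\rho=1$,

$$|t^i_O-t^i_{O'}|\le2\tau+2(j-1)\tau<\gamma.$$

By (R2), both are non-children. Eq. (2) then gives $|x_j|\le\tau+(j-1)\tau$. By (1), the weights change by at most $n^2\tau/\gamma=\gamma/4$. The model is thus $\tau$-stable, and (a) applies with $E=0$. ∎

**Proof of Corollary 1.** For $N\le2^{\sqrt n}$, we have $\log N=O(n/\log N)$, so the bounds of Thms. 1 and 2 match. Taking $N=2^{\lfloor\sqrt n\rfloor}$ gives time $2^{O(\sqrt n)}$. Conversely, an algorithm that runs in time $2^{c''\sqrt n}$ with small $c''$ reads fewer than $2^{\lfloor\sqrt n\rfloor}$ samples, and Thm. 1 excludes it. ∎

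**Proof of Theorem 3.** *Lower bound.* Let $s=\lfloor E/256\rfloor\ge2$, and let $\Phi$ contain only the Boolean triples. Its $2^s$ solutions give models with different child sets of $R$ and the same $B^\circ$. Run the estimator on samples from $B^\circ\epsilon_{\mathbf L}+\epsilon_{\mathbf O}$. By (7), each of these child sets appears in the list for $R$ with probability at least $0.62$. The maximum list length is therefore at least $0.62\cdot2^s$. This exceeds 1, which also gives the last statement of the theorem.

*Upper bound.* Run steps 1–3 of Alg. 1. Call a vector *clean* if no entry has modulus in $(\gamma/4,3\gamma/4)$ or above $2/\gamma$. For each completed branch, collect the supports, thresholded at $\gamma/2$, of all clean vectors $(\alpha,\hat e(\alpha))$ with $\alpha\in\Pi(Z)$. The true branch of Lem. 6 contributes the true child set. We bound the size of its collection.

Let $U$ be the matrix of that branch, and let $k$ count the singular values of $U^{-1}$ that exceed $\eta^{-1/2}$. Their product is the spectral norm of the matrix of all $k\times k$ minors of $U^{-1}$. By Lem. 5, it is at most $n^k\rho^m$. Since $\eta\le n^{-4}$,

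$$k\le k_0:=\lfloor4n\log\rho/\log(1/\eta)\rfloor.$$

For $\alpha\in\Pi(Z)$, we have $\|Ux\|_2\le2\eta\sqrt n$. So $x$ lies within Euclidean distance $2\sqrt{\eta n}$ of a fixed $k$-dimensional subspace. By (1) and (3), the vector $(\alpha,\hat e(\alpha))$ lies within $2n\sqrt\eta/\gamma+\eta\le\gamma/8$ of a fixed affine subspace of dimension at most $k$, in the sup norm.

Clean vectors with different thresholded supports are at least $\gamma/2$ apart. Their nearest points in the subspace are thus $\gamma/4$-separated and lie in a set of diameter at most $6/\gamma$. Comparing volumes within the subspace bounds their number by $(1+48\gamma^{-2})^{k_0}$.

Discard every branch whose collection is larger than this, and output the union of the other collections. The resulting list contains the true child set and has length at most $b^{2K}(1+48\gamma^{-2})^{k_0}=\exp(O(E))$. ∎
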